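# THE TOP EIGENVALUE OF A MIXTURE: A SHORT PROOF OF THE DATA SPECTROSCOPY BOUND

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Shi, Belkin and Yu that locates the top eigenvalue of a kernel operator for a mixture distribution in terms of its components. For the upper bound, we take norms in the eigenvalue equation over the component that carries more of the eigenfunction. For the lower bound, we write each component operator as the mixture operator applied after multiplication by a function between zero and one. The theorem is obtained with its original hypotheses and constant. The same argument gives a second-order error bound and covers any finite number of components.

## 1. Introduction

Many clustering methods use the eigenvectors of a kernel matrix built from a sample. When the sample comes from a distribution $P$ on $\mathbb R^d$, the population counterpart of this matrix is the operator

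$$
\mathcal K_Pf(x)=\int K(x,y)f(y)\,dP(y). \tag{1.1}
$$

Shi, Belkin and Yu [13] studied this operator for a mixture $P=\pi_1P_1+\pi_2P_2$. Their main result, Theorem 3 of [13], says that the top eigenvalue of $\mathcal K_P$ is the larger of the two weighted top eigenvalues of the components, up to an explicit overlap term $r$. Their approximation of the top eigenfunction rests on this theorem, and so does their explanation of why leading eigenvectors can miss a cluster. Schiebinger, Wainwright and Yu [12] later analyzed nonparametric mixtures for the normalized Laplacian.

The proof in [13] works with the Rayleigh quotient. For the upper bound, it expands the quadratic form into three double integrals, estimates the mixed one by the Cauchy–Schwarz and arithmetic–geometric mean inequalities, and recombines the terms. For the lower bound, it extends an eigenfunction of one component to the other component and evaluates its Rayleigh quotient under the mixture. Gaidashev, Pihlström and Ryner [5] use the same expansions to estimate the second eigenvalue.

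A second proof can be assembled from operator theory. Improving an inequality of Davidson and Power [2], Kittaneh [9, 10] showed that positive operators satisfy $\|A+B\|\le\max(\|A\|,\|B\|)+\|A^{1/2}B^{1/2}\|$. The component operators need not be self-adjoint on $L^2_P$, so this does not apply to them directly. One first passes to covariance operators on a reproducing kernel Hilbert space, identifies their spectra with those of the integral operators, and computes a trace to recover $r$. The inequality itself is proved with square roots and $2\times2$ operator matrices.

In this paper we use the eigenvalue equation directly and examine it on one component only. The idea of looking where an eigenvector is largest is due to Geršgorin [6], and Feingold and Varga [4] developed it for block matrices. Our observation is that it applies to a sum of measures just as it does to a partition of coordinates, even if the measures have the same support. The lower bound uses multiplication by a density, a standard way to compare kernel operators under two measures; see Haas et al. [7] and Li et al. [11]. We claim neither device as new, but we have not seen them used to prove this theorem.

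Section 2 fixes the notation. Section 3.1 contains the theorem and its entire proof, and Sections 3.2 and 3.3 draw consequences. Section 4 compares the argument with the earlier ones. Examples are in Appendix A, and the corollaries are proved in Appendix B.

## 2. Notation and preliminaries

**2.1. The kernel operator.** As in [13], $K$ is a real, symmetric, measurable, positive semi-definite kernel with

$$
\iint K(x,y)^2\,dP(x)\,dP(y)<\infty. \tag{2.1}
$$

Thus $\mathcal K_P$ is a compact, self-adjoint, nonnegative operator on $L^2_P$. We write $\lambda_0\ge\lambda_1\ge\cdots$ for its eigenvalues. The only spectral fact needed for the theorem is that the top eigenvalue of such an operator exists and equals its operator norm.

**2.2. Mixture components.** Let $P=\pi_1P_1+\pi_2P_2$ with $\pi_1+\pi_2=1$. We take both weights positive, since otherwise there is nothing to prove. Then each $P_g$ also satisfies (2.1). Denote the top eigenvalue of $\mathcal K_{P_g}$ on $L^2_{P_g}$ by $\lambda_0^{(g)}$, and absorb the weights into the notation:

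$$
T_g=\pi_g\mathcal K_{P_g},\qquad a_g=\pi_g\lambda_0^{(g)},\qquad \|f\|_g^2=\pi_g\int f^2\,dP_g .
$$

Then $a_g$ is the operator norm of $T_g$ with respect to $\|\cdot\|_g$. By (2.1), the integral $T_gf(x)$ is defined for $P$-almost every $x$ whenever $f\in L^2_{P_g}$. With $\|\cdot\|$ denoting the norm of $L^2_P$, every $f\in L^2_P$ satisfies

$$
\mathcal K_Pf=T_1f+T_2f,\qquad \|f\|^2=\|f\|_1^2+\|f\|_2^2 .
$$

## 3. Spectrum of $\mathcal K_P$ for a mixture

We begin with the top eigenvalue, then turn to the top eigenfunction and to larger mixtures.

**3.1. The top eigenvalue.** The following is Theorem 3 of [13].

**Theorem 1** (Top eigenvalue of a mixture). *In the setting of Section 2,*

$$
\max\bigl(\pi_1\lambda_0^{(1)},\pi_2\lambda_0^{(2)}\bigr)\le\lambda_0\le\max\bigl(\pi_1\lambda_0^{(1)},\pi_2\lambda_0^{(2)}\bigr)+r,
$$

*where*

$$
r=\left(\pi_1\pi_2\iint K(x,y)^2\,dP_1(x)\,dP_2(y)\right)^{1/2}. \tag{3.1}
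$$

**Proof.** *Upper bound.* Let $\phi$ be a top eigenfunction of $\mathcal K_P$. Label the components so that $\|\phi\|_1\ge\|\phi\|_2$; then $\|\phi\|_1>0$. The Cauchy–Schwarz inequality gives $[T_2\phi(x)]^2\le\|\phi\|_2^2\,\pi_2\int K(x,y)^2\,dP_2(y)$, and integrating against $\pi_1P_1$ gives $\|T_2\phi\|_1\le r\|\phi\|_2$. Hence

$$
\lambda_0\|\phi\|_1=\|T_1\phi+T_2\phi\|_1\le a_1\|\phi\|_1+r\|\phi\|_2\le(a_1+r)\|\phi\|_1, \tag{3.2}
$$

so $\lambda_0\le\max(a_1,a_2)+r$.

*Lower bound.* Fix $g$. Since $\pi_gP_g\le P$, we can write $\pi_g\,dP_g=w\,dP$ with $0\le w\le1$. For $f\in L^2_{P_g}$ we have $T_gf=\mathcal K_P(wf)$, and $\|wf\|\le\|f\|_g$ because $w^2\le w$. Hence

$$
\|T_gf\|_g\le\|\mathcal K_P(wf)\|\le\lambda_0\|wf\|\le\lambda_0\|f\|_g, \tag{3.3}
$$

so $a_g\le\lambda_0$. $\square$

The upper bound can be attained with $r>0$; see Example 1 in Appendix A.

**3.2. The top eigenfunction.** Omitting the last step of (3.2) gives more information. When $a_1\ne a_2$, the error is of second order in $r$, and the top eigenfunction $\phi_0$ of $\mathcal K_P$ concentrates on one component.

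**Corollary 1** (Second-order error and localization). *We have $(\lambda_0-a_1)(\lambda_0-a_2)\le r^2$. If $a_1>a_2$, then*

$$
0\le\lambda_0-a_1\le\frac{r^2}{a_1-a_2},\qquad \|\phi_0\|_2\le\frac{r}{a_1-a_2}\,\|\phi_0\|_1 .
$$

The product inequality has the form of Brauer's refinement [1] of Geršgorin's theorem, which Herzog and Schmoeger [8] extended to operator matrices. Kittaneh [10] proved its counterpart for sums of positive operators.

For completeness we also derive the eigenfunction approximation, Corollary 2 of [13]. Suppose $a_1>a_2$, and let $\psi$ be a top eigenfunction of $\mathcal K_{P_1}$. Extend it by the formula $\psi=T_1\psi/a_1$, which defines an element of $L^2_P$ by (3.3). We scale both $\psi$ and $\phi_0$ to have norm one in $L^2_P$. Example 2 in Appendix A shows why a common normalization is needed.

**Corollary 2** (Top eigenfunction of a mixture). *Let $t=\lambda_0-\lambda_1$. If $\|T_2\psi\|\le\varepsilon$ and $\varepsilon+r<t$, then, for a suitable sign of $\phi_0$,*

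$$
0\le\lambda_0-a_1\le\varepsilon,\qquad \|\psi-\phi_0\|\le\frac{\varepsilon}{t-\varepsilon}.
$$

Both corollaries are proved in Appendix B.

**3.3. Several components.** Let $P=\sum_{g=1}^G\pi_gP_g$, and define $r_{gh}$ by (3.1) for the pair $(g,h)$. Given any eigenpair $(\lambda,\phi)$ of $\mathcal K_P$, choose $g$ to maximize $\|\phi\|_g$. As in (3.2),

$$
\|\lambda\phi-T_g\phi\|_g\le\sum_{h\ne g}\|T_h\phi\|_g\le\Bigl(\sum_{h\ne g}r_{gh}\Bigr)\|\phi\|_g . \tag{3.4}
$$

Thus, when the overlaps are small, every eigenfunction of the mixture nearly solves the eigenvalue equation of one component. This is a quantitative form of part of the informal Property 1 in [13]. Taking $\lambda=\lambda_0$ and using (3.3) unchanged, we obtain

$$
\max_g a_g\le\lambda_0\le\max_g\Bigl(a_g+\sum_{h\ne g}r_{gh}\Bigr).
$$

## 4. Conclusions and discussion

Each half of Theorem 1 reduces to one chain of norm inequalities. In (3.2), choosing the component with the larger norm replaces the expansion of the quadratic form, the arithmetic–geometric mean step and the recombination. In (3.3), the density $w$ turns an integral over a component exactly into an integral over the mixture, so there are no mixed terms and no eigenfunction has to be extended. Neither half needs the feature space, square roots, operator matrices or transfer of spectra used on the route through Kittaneh's inequality.

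The proof also shows what the hypotheses are for. Positive semi-definiteness serves only to identify top eigenvalues with operator norms, and the geometry of $\mathbb R^d$ plays no role. For any symmetric square-integrable kernel on a probability space, the same proof gives Theorem 1 with operator norms in place of top eigenvalues: in (3.2), take an eigenvalue of largest absolute value.

## Appendix A

In both examples $P_1$ and $P_2$ are point masses at distinct points $u$ and $v$, the kernel is $K(x,y)=e^{-|x-y|^2/(2\omega^2)}$, and $k=K(u,v)$. Then $a_g=\pi_g$ and $r=k\sqrt{\pi_1\pi_2}$, and $\mathcal K_P$ acts on the column of values $(f(u),f(v))$ by the matrix

$$
\begin{pmatrix}\pi_1&\pi_2k\\ \pi_1k&\pi_2\end{pmatrix}.
$$

**Example 1** (Sharpness). The characteristic equation is $(\lambda-a_1)(\lambda-a_2)=r^2$, so the product inequality in Corollary 1 is an equality. If $\pi_1=\pi_2=1/2$, then $\lambda_0=1/2+r$, which is the upper bound in Theorem 1.

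**Example 2** (Normalization). Fix $\pi_1>\pi_2$ and let $k\to0$. The top eigenfunction of $\mathcal K_{P_1}$ with norm one in $L^2_{P_1}$ is $f=K(\cdot,u)$. We have $r\to0$, $\|T_2f\|\to0$ and $t\to\pi_1-\pi_2>0$. However, $\|f\|\to\sqrt{\pi_1}<1$, so $f$ stays away from every unit vector of $L^2_P$. Corollary 2 would therefore fail if each eigenfunction were normalized under its own distribution.

## Appendix B

**Proof of Corollary 1.** The first inequality in (3.2) holds for either labeling of the components. Therefore

$$
(\lambda_0-a_1)\|\phi_0\|_1\le r\|\phi_0\|_2,\qquad(\lambda_0-a_2)\|\phi_0\|_2\le r\|\phi_0\|_1 .
$$

Both differences $\lambda_0-a_g$ are nonnegative by Theorem 1. Substituting each inequality into the other gives $(\lambda_0-a_1)(\lambda_0-a_2)\|\phi_0\|_g\le r^2\|\phi_0\|_g$ for $g=1,2$, and at least one of these two norms is positive. The remaining claims follow from $\lambda_0-a_2\ge a_1-a_2$. $\square$

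**Proof of Corollary 2.** We use a residual estimate in the manner of Davis and Kahan [3]. Put $\delta=\lambda_0-a_1$ and $\gamma=t-\delta$. Theorem 1 gives $0\le\delta\le r$, so $\gamma>\varepsilon$. Choose the sign of $\phi_0$ so that $\psi=c\phi_0+h$ with $c\ge0$ and $h\perp\phi_0$. With $s=\|h\|$ we have $c^2+s^2=1$.

The self-adjoint operator $A=\mathcal K_P-a_1I$ satisfies $A\psi=T_2\psi$ and $A\phi_0=\delta\phi_0$. On the orthogonal complement of $\phi_0$ it is at most $-\gamma I$. Hence

$$
\varepsilon^2\ge\|A\psi\|^2\ge\delta^2c^2+\gamma^2s^2. \tag{B.1}
$$

Since $\gamma>\varepsilon$, this forces $c>0$ and $\delta\le\varepsilon$, which is the first claim.

For the second claim we use the sign observation behind the lower bound in [13]. Let $\langle\cdot,\cdot\rangle_g$ be the inner product associated with $\|\cdot\|_g$. Symmetry of $K$ and Fubini's theorem give $\langle\psi,T_2\psi\rangle_1=\langle T_1\psi,\psi\rangle_2=a_1\|\psi\|_2^2$. As $T_2$ is nonnegative on $L^2_{P_2}$,

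$$
\delta c^2-\gamma s^2\ge\langle\psi,A\psi\rangle=a_1\|\psi\|_2^2+\langle\psi,T_2\psi\rangle_2\ge0 .
$$

Inserting $\delta\ge\gamma s^2/c^2$ into (B.1) yields $\varepsilon^2\ge\gamma^2s^2/c^2$. Finally, since $2c^2\le1+c$ and $\gamma\ge t-\varepsilon>0$,

$$
\|\psi-\phi_0\|^2=\frac{2s^2}{1+c}\le\frac{s^2}{c^2}\le\frac{\varepsilon^2}{(t-\varepsilon)^2}.\qquad\square
$$
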